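# The Vector Poisson Channel: A Sharp Threshold for the Near-Optimality of Linear Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian noise, every mean vector and covariance matrix belongs to a prior with a linear conditional mean. Dytso, Fauß and Poor showed that in Poisson noise a nonsingular covariance matrix can have such a prior only if it is diagonal. This work determines how large the resulting loss can be. The loss is the ratio of the linear minimum mean squared error (MMSE) to the largest MMSE among all non-negative priors with the given moments. We maximize it over $n$-dimensional moments whose squared coefficients of variation are at most $\kappa$, with identity intensity matrix and no dark current. There are three results. First, if $\kappa$ is small and $2\kappa\log n\le1-\delta$ for a fixed $\delta>0$, the worst ratio is $1+\kappa+O(\kappa^2)$ for every $n\ge2$. The upper bound extends to every intensity matrix and dark current. Second, if $2\kappa\log n\ge1+\delta$ and $n$ is large, the worst ratio is infinite. Third, for constant means and circulant covariance matrices, the worst ratio tends to $\max\{1,\beta\}$ as $n\to\infty$ with $2\kappa\log n\to\beta\in(0,\infty)$.

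## I. Introduction

This work concerns the estimation of a non-negative random vector $X$ from Poisson counts $Y$ when only the mean and covariance of $X$ are specified. These moments determine the best linear estimator. In additive Gaussian noise, the Gaussian prior with the same moments makes that estimator the conditional mean. No other estimator can then guarantee a smaller error, which is a standard justification of the Wiener filter.

Dytso, Fauß and Poor [1] showed that this argument breaks down in Poisson noise. By their Theorem 1, a prior with nonsingular covariance has a linear conditional mean only if it is a product of gamma distributions. Correlation therefore rules out linearity, whichever prior carries it. They identify this as the main difference between the two noise models.

We ask how far this conclusion can be strengthened. Is there a covariance matrix under which the linear estimator is *substantially* suboptimal for *every* prior? Or is there always some prior that makes it nearly optimal? A single prior with a strongly nonlinear conditional mean does not settle this, since another prior with the same moments might behave like a Gaussian. The answer turns out to depend on the product of $\log n$ and the relative variance of $X$, and it changes at a sharp threshold.

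The closest earlier results are the characterizations of linearity in [1], [2] and the stability estimates in [1]–[3]. Those estimates concern the distance from a prior to a product gamma or Gaussian law. They do not bound the ratio studied here, and we do not use them.

Linear and nonlinear minimax risks have also been compared when the parameter lies in a given set. Johnstone and MacGibbon [4] obtained the factor $1.26$ for Poisson means in rectangularly convex sets, under normalized loss. In Gaussian noise, Juditsky and Nemirovski [5] obtained a logarithmic factor for intersections of concentric ellipsoids. They use a Gaussian prior that lies mostly inside the set, an idea they trace to Pinsker and which we also use. The effect of non-negativity on minimax rates for sparse Poisson inverse problems is studied in [6]. We know of no earlier determination of the ratio under mean and covariance constraints with correlated intensities.

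Section II defines the model and the ratio, and Section III states the results. Sections IV, V and VI prove Theorems 1, 2 and 3. Section VII discusses singular covariance matrices, the comparison with Gaussian noise, and what remains open.

*Notation.* Logarithms are natural, and $L=\log n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. The standard basis vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. We write $[1:n]=\{1,\dots,n\}$ and $\omega(x)=\exp(2\pi ix)$. Linear estimators may include a constant term.

## II. Poisson Noise Model

Let $X\in\mathbb R^n_+$. As in [1], we write
$$Y=\mathcal P(AX+\lambda)$$
if, given $X$, the components of $Y$ are independent Poisson variables with mean vector $AX+\lambda$. The intensity matrix $A$ and the dark current $\lambda$ have non-negative entries. Unless stated otherwise, we consider the *direct channel* $A=I$, $\lambda=0$.

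Let $\mu$ have positive entries and let $K\neq0$ be positive semidefinite. Denote by $\Pi(\mu,K)$ the set of distributions on $\mathbb R^n_+$ with mean $\mu$ and covariance $K$. For $P\in\Pi(\mu,K)$, put
$$\mathrm{mmse}(P)=\mathbb E\|X-\mathbb E[X|Y]\|^2,\qquad \mathrm{lmmse}(\mu,K)=\min_{H,c}\mathbb E\|X-HY-c\|^2 .$$
The second quantity depends only on the moments, because $Y-AX-\lambda$ is uncorrelated with $X$ and has covariance $\mathrm{diag}(A\mu+\lambda)$. In the direct channel with $\mu=\bar\mu\mathbf 1$,
$$\mathrm{lmmse}(\mu,K)=\sum_j\frac{\bar\mu\,\nu_j}{\bar\mu+\nu_j},\tag{1}$$
where the $\nu_j$ are the eigenvalues of $K$.

**Definition 1.** The *contrast* of $(\mu,K)$ is $\max_iK_{ii}/\mu_i^2$. The pair is *feasible* if $\Pi(\mu,K)$ is non-empty. It is *stationary* if $\mu$ is constant and $K$ is circulant. For a feasible pair, let
$$R(\mu,K)=\frac{\mathrm{lmmse}(\mu,K)}{\sup_{P\in\Pi(\mu,K)}\mathrm{mmse}(P)}\ \ge1 .$$
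Let $\rho_n(\kappa)$ be the supremum of $R$ over feasible $n$-dimensional pairs of contrast at most $\kappa$. Let $\rho_n^{\rm st}(\kappa)$ be the same supremum over stationary pairs.

A lower bound on $R$ is thus a statement about all priors with the given moments. In the stationary case, the priors themselves need not be stationary.

## III. Main Results

We address three questions:

1. When does every covariance matrix have a prior under which linear estimation is nearly optimal, and how small can the loss be made?
2. Can a mean and covariance alone force linear estimation to be far from optimal?
3. How suboptimal can the Wiener filter be for stationary moments?

Theorems 1, 2 and 3 answer them in order.

### A. Below the Threshold

**Theorem 1.**

(a) *For each $\delta\in(0,1)$ there is $\kappa_0(\delta)\in(0,1/2)$ with the following property. If $\kappa\le\kappa_0(\delta)$ and $2\kappa\log n\le1-\delta$, then every pair $(\mu,K)$ of contrast at most $\kappa$ is feasible. Moreover, there is one prior $P\in\Pi(\mu,K)$ such that, for every $A$ and $\lambda$,*
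$$\mathrm{lmmse}(\mu,K)\le(1+\kappa+4\kappa^2)\,\mathrm{mmse}(P).$$

(b) *For all $n\ge2$ and $\kappa\in(0,1)$, we have $\rho_n(\kappa)\ge1/(1-\kappa)$.*

Under the assumptions of (a), and for $n\ge2$, it follows that
$$1+\kappa\le\rho_n(\kappa)\le1+\kappa+4\kappa^2 .$$
In this range, the obstruction in [1] can be strengthened to a relative loss of $\kappa$, and to first order no further.

### B. Above the Threshold

**Theorem 2.** *Fix $\delta>0$. For all sufficiently large $n$ there is a covariance matrix $K_0$, with diagonal entries at most $(1+\delta)/(2\log n)$, such that the following holds. For every $\bar\mu\ge1$, the class $\Pi(\bar\mu\mathbf 1,\bar\mu^2K_0)$ contains exactly one prior $P$, and*
$$\mathrm{lmmse}(\bar\mu\mathbf 1,\bar\mu^2K_0)\ge\bar\mu,\qquad \mathrm{mmse}(P)\le\bar\mu^2e^{-\bar\mu\sqrt n}.$$
*In particular, for such $n$, $\rho_n(\kappa)=\infty$ whenever $2\kappa\log n\ge1+\delta$.*

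The worst ratio therefore passes from $1+o(1)$ to infinity at contrast $(1+o(1))/(2\log n)$. Above the threshold, a mean of one count per coordinate already allows a ratio of $e^{\sqrt n}$.

### C. Stationary Moments

**Theorem 3.** *If $2\kappa_n\log n\to\beta\in(0,\infty)$, then*
$$\lim_{n\to\infty}\rho_n^{\rm st}(\kappa_n)=\max\{1,\beta\}.$$

Stationarity leaves the threshold in place but makes the loss finite. The lower bound comes from a power spectrum that is flat on a suitably chosen set of frequencies. For this spectrum, non-negativity forces every prior to put all but about a fraction $1/\beta$ of its power into unusually large Fourier coefficients. A thresholding estimator recovers these coefficients, while the Wiener filter does not.

## IV. Proof of Theorem 1

For part (a), we construct a smoothly truncated Gaussian prior with exactly the required moments. We then apply the van Trees inequality [7], whose short derivation is included. Throughout, $\kappa$ is small in terms of $\delta$ alone.

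### A. Construction of the Prior

Write $K=BB^T$, where $B$ is $n\times d$ of rank $d$. Let $v_i^T$ be the $i$th row of $B$ divided by $\mu_i$, so that $\|v_i\|^2\le\kappa$. Then $N(w)=\max_i|v_i^Tw|$ is a norm on $\mathbb R^d$, and $N(w)\le\sqrt\kappa\|w\|$. Put $\tau_1=\sqrt{1-\delta/2}$ and $\tau_2=\sqrt{1-\delta/4}$.

**Lemma 1.** *There is an even Lipschitz density $f$, supported on $\{N\le\tau_2\}$, such that $W\sim f$ has the following properties:*

- *Its covariance is $I$.*
- *Its Fisher information matrix satisfies $J\preceq(1+\kappa)I$.*
- *If $\|g\|^2\le\kappa$ and $|g^TW|\le\tau_2$ almost surely, then*
$$\mathbb E\frac1{1+g^TW}\le1+\kappa+4\kappa^2.\tag{2}$$

*Proof.* Let $\chi$ equal $1$ where $N\le\tau_1$, equal $0$ where $N\ge\tau_2$, and be affine in $N$ in between. Its Lipschitz constant is at most $\sqrt\kappa/(\tau_2-\tau_1)$.

Let $\mathcal S$ be the set of symmetric matrices $\Sigma$ with $\|\Sigma-I\|\le\kappa^3$. For $\Sigma\in\mathcal S$, let $G\sim\mathcal N(0,\Sigma)$, with density $\gamma_\Sigma$. Since $\log n\le(1-\delta)/(2\kappa)$,
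$$\mathbb P[N(G)>\tau_1]\le2n\exp\Big(-\frac{\tau_1^2}{2\kappa(1+\kappa^3)}\Big)\le2e^{-\delta/(8\kappa)}=:p .$$
Define $f_\Sigma=\chi^2\gamma_\Sigma/Z$, where $Z\in[1-p,1]$ is the normalizing constant. Let $C(\Sigma)$ be the covariance of $f_\Sigma$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$0\le u^T\Sigma u-Z\,u^TC(\Sigma)u=\mathbb E\big[(u^TG)^2(1-\chi^2(G))\big]\le\sqrt{3p}\;u^T\Sigma u .$$
Hence $\|C(\Sigma)-\Sigma\|=O(\sqrt p)\le\kappa^3$. The continuous map $\Sigma\mapsto I+\Sigma-C(\Sigma)$ therefore sends the compact convex set $\mathcal S$ into itself. By Brouwer's theorem it has a fixed point, at which $C(\Sigma)=I$. Take $f=f_\Sigma$ for this $\Sigma$.

On $\{\chi>0\}$ we have $\nabla\log f(w)=-\Sigma^{-1}w+2\nabla\chi/\chi$ almost everywhere. Also, $\nabla\chi=0$ on $\{N<\tau_1\}$. By Minkowski's inequality,
$$\sqrt{u^TJu}\le\frac1{\sqrt Z}\Big(\sqrt{u^T\Sigma^{-1}u}+\frac{2\sqrt{\kappa p}}{\tau_2-\tau_1}\Big)\le1+O(\kappa^3).$$
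This proves the bound on $J$.

Finally, $T=g^TW$ is symmetric, so
$$\mathbb E\frac1{1+T}=\mathbb E\frac1{1-T^2}\le1+\mathbb ET^2+\mathbb ET^4+\frac{\mathbb ET^6}{1-\tau_2^2}.$$
Here $\mathbb ET^2\le\kappa$. Since $f\le\gamma_\Sigma/Z$, we also have $\mathbb ET^4\le3\kappa^2(1+\kappa^3)^2/Z$ and $\mathbb ET^6=O(\kappa^3)$. This gives (2). ∎

Let $P$ be the law of $X=\mu+BW$. Since $X_i=\mu_i(1+v_i^TW)>0$, we have $P\in\Pi(\mu,K)$.

### B. Proof of Part (a)

Put $U=AX+\lambda$ and $\bar u=\mathbb EU$. Outputs with $\bar u_j=0$ vanish and may be discarded. For the others,
$$U_j=\bar u_j(1+g_j^TW),\qquad g_j=\sum_i\frac{A_{ji}\mu_i}{\bar u_j}v_i .$$
The coefficients in this sum are non-negative and add up to at most one. Thus $\|g_j\|^2\le\kappa$ and $|g_j^TW|\le\tau_2$, so (2) applies to each $g_j$.

The best linear estimator of $W$ has error covariance $M^{-1}$, where
$$M=I+\sum_j\bar u_jg_jg_j^T .$$
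The score of the joint distribution is
$$S=\nabla_w\log\big(f(w)P_{Y|W}(Y|w)\big)\Big|_{w=W}=\nabla\log f(W)+\sum_j\frac{Y_j-U_j}{U_j}\,\bar u_jg_j .$$
By Lemma 1,
$$\mathbb E[SS^T]=J+\sum_j\bar u_jg_jg_j^T\;\mathbb E\frac1{1+g_j^TW}\preceq(1+\kappa+4\kappa^2)M .$$

For each $y$, the function $f(w)P_{Y|W}(y|w)$ is Lipschitz with compact support. Integration by parts therefore gives $\mathbb E[(W-\mathbb E[W|Y])S^T]=-I$. By the matrix Cauchy–Schwarz inequality,
$$\mathrm{Cov}(W-\mathbb E[W|Y])\succeq(\mathbb E[SS^T])^{-1}\succeq\frac{M^{-1}}{1+\kappa+4\kappa^2}.$$
Multiplying by $B$ and $B^T$ and taking traces proves (a). ∎

### C. Proof of Part (b)

For $\Lambda>0$, take
$$\mu_1=\mu_2=\Lambda/2,\qquad K_{11}=K_{22}=-K_{12}=\kappa\Lambda^2/4,$$
and let all other coordinates be deterministic. This pair is feasible, with $X_1=\Lambda(1\pm\sqrt\kappa)/2$ and $X_2=\Lambda-X_1$. By (1), applied to the first two coordinates,
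$$\mathrm{lmmse}=\frac\Lambda2\cdot\frac{\kappa\Lambda}{1+\kappa\Lambda}.$$

Every prior with these moments has the form $(X_1,X_2)=\Lambda(\Theta,1-\Theta)$, with $\mathbb E\Theta=1/2$ and $\mathbb E[\Theta(1-\Theta)]=(1-\kappa)/4$. The total $D=Y_1+Y_2$ is Poisson with mean $\Lambda$ and is independent of $\Theta$. Given $(D,\Theta)$, the count $Y_1$ is binomial.

Estimate $\Theta$ by $Y_1/D$, or by $1/2$ if $D=0$. For $D\ge1$,
$$\frac1D\le\frac1{D+1}+\frac3{(D+1)(D+2)},$$
so $\mathbb E[1/D;\,D\ge1]\le\Lambda^{-1}+3\Lambda^{-2}$. Thus every prior in the class satisfies
$$\mathrm{mmse}(P)\le\frac\Lambda2(1-\kappa)\Big(1+\frac3\Lambda\Big)+\frac{\kappa\Lambda^2}2e^{-\Lambda}.$$
Letting $\Lambda\to\infty$ proves (b). ∎

## V. Proof of Theorem 2

Put $\kappa=(1+\delta)/(2L)$ and $d=\lceil L^2\rceil$, so that $\kappa d\to\infty$. We construct a polytope that lies in the unit ball and meets the sphere only at the points $\pm e_j$. Random polytopes of this general kind also show that a logarithmic factor is unavoidable in semidefinite relaxations of quadratic programs [8]. Here we need the sharp constant and prescribed contact points.

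**Lemma 2.** *For large $n$ there is a set $\mathcal A=-\mathcal A\subset[-1,1]^d$, with at most $n/2$ elements, such that:*

- *$\|a\|^2\le\kappa d$ for every $a\in\mathcal A$;*
- *every unit vector $u\notin\{\pm e_1,\dots,\pm e_d\}$ satisfies $a^Tu>1$ for some $a\in\mathcal A$.*

*Proof.* Fix $\eta\in(0,1/100)$ such that
$$\gamma:=\frac{(1+3\eta)^2}{(1+\delta)(1-\eta)}<1 .$$
Let $G\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=(1-\eta)\kappa$. Let $\mathcal W$ be an $\eta/\sqrt d$-net of the unit sphere with at most $(3\sqrt d/\eta)^d$ points. For $w\in\mathcal W$, put $t_w=1+3\eta$ if $\|w\|_\infty\le0.6$, and $t_w=0.7$ otherwise. Define
$$S_w=\{g:\ \|g\|_\infty\le0.3,\ \ \|g\|\le\sqrt{\kappa d}-3,\ \ |g^Tw|\le\eta\}.$$

Gaussian tail bounds and Chebyshev's inequality show that $\mathbb P[G\in S_w]\to1$, uniformly in $w$. Since $S_w$ is symmetric, for large $n$,
$$\mathbb P[G\in t_ww+S_w]=e^{-t_w^2/(2\sigma^2)}\,\mathbb E\big[\cosh(t_ww^TG/\sigma^2);\,G\in S_w\big]\ge\tfrac12n^{-\gamma}.$$
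Draw $\lceil2n^\gamma(1+\log|\mathcal W|)\rceil$ independent copies of $G$. By a union bound, with positive probability every set $t_ww+S_w$ contains one of them. Fix such a sample, and let $\mathcal A_0$ consist of the sample points that lie in one of these sets.

Then $|\mathcal A_0|\le n^{\gamma+o(1)}$. Each $a\in\mathcal A_0$ satisfies $\|a\|_\infty\le1$ and $\|a\|\le\sqrt{\kappa d}-1$. If $u$ is a unit vector and $w$ is its nearest net point, some $a\in\mathcal A_0$ has $a^Tu\ge t_w-2\eta$. Consequently,
$$\max_{a\in\mathcal A_0}a^Tu>\frac1{\sqrt3}\ \text{ for all unit }u,\qquad \max_{a\in\mathcal A_0}a^Tu>1\ \text{ if also }\|u\|_\infty\le\tfrac12 .$$

Form $\mathcal A$ from $\mathcal A_0$ by adding all vectors obtained by replacing one coordinate with $\pm1$, and then adding all negatives. The bounds on cardinality and norm hold for large $n$.

It remains to treat a unit vector with $1/2<|u_j|<1$ for some $j$. Write $u=u_je_j+\sqrt{1-u_j^2}\,u'$, where $u'$ is a unit vector orthogonal to $e_j$. Choose $a\in\mathcal A_0$ with $a^Tu'>1/\sqrt3$, and replace its $j$th coordinate with $\mathrm{sign}(u_j)$. The inner product of the new vector with $u$ exceeds
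$$|u_j|+\sqrt{(1-u_j^2)/3}\ \ge1 .$$
This proves the lemma. ∎

Put $r=\lfloor n/(4d)\rfloor$. Let $V$ be the $n\times d$ matrix whose rows are the elements of $\mathcal A$, then $r$ copies of each of the $2d$ vectors $\pm e_j$, and then zero rows. Set
$$K_0=VV^T/d .$$
Its diagonal entries are at most $\kappa$.

*Uniqueness of the prior.* The matrix $V$ has rank $d$. Any $X$ with the prescribed moments can therefore be written as
$$X=\bar\mu(\mathbf 1+VW),\qquad\mathbb EW=0,\qquad\mathbb E[WW^T]=I/d .$$
The set of rows is symmetric, so $X\ge0$ means that $|a^TW|\le1$ for every row $a$.

Suppose that $\|W\|\ge1$. Lemma 2 shows that $W/\|W\|=\pm e_j$ for some $j$, and $|W_j|\le1$ then gives $W=\pm e_j$. Thus $\|W\|\le1$, with equality only at these $2d$ points. Since $\mathbb E\|W\|^2=1$, the vector $W$ is supported on them, and its moments force the uniform distribution. Conversely, the uniform distribution gives a non-negative $X$, because the entries of $V$ lie in $[-1,1]$.

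*The two errors.* Consider the $2d$ groups of $r$ repeated rows. If $W=\pm e_j$, the group $\mp e_j$ has zero intensity, and every other group has total intensity at least $r\bar\mu$. Except with probability at most $2de^{-r\bar\mu}$, exactly one group receives no counts, and it identifies $W$. Since $X\in[0,2\bar\mu]^n$,
$$\mathrm{mmse}(P)\le8nd\,\bar\mu^2e^{-r\bar\mu}\le\bar\mu^2e^{-\bar\mu\sqrt n}$$
for large $n$ and all $\bar\mu\ge1$.

On the other hand, $V^TV\succeq2rI$. Hence $\bar\mu^2K_0$ has $d$ eigenvalues that are at least $2r\bar\mu^2/d\ge\bar\mu$. By (1), the linear error is at least $d\bar\mu/2\ge\bar\mu$. Letting $\bar\mu\to\infty$ gives $\rho_n(\kappa)=\infty$. ∎

## VI. Proof of Theorem 3

Write $\kappa=\kappa_n$ and fix $\delta\in(0,1)$.

### A. Upper Bound

A stationary pair of contrast at most $\kappa$ has the form
$$\mu=\bar\mu\mathbf 1,\qquad K_{st}=\bar\mu^2\sum_{f=0}^{n-1}p_f\cos\frac{2\pi f(s-t)}n,$$
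where $p_f\ge0$ and $\kappa':=\sum_fp_f\le\kappa$. Let $P_1$ be the law of
$$X_t=\bar\mu\big(1+\cos2\pi(\xi t/n+\Phi)\big),$$
where $\mathbb P[\xi=f]=p_f/\kappa'$ and $\Phi$ is an independent uniform variable on $[0,1)$. This prior has mean $\mu$ and covariance $K/(2\kappa')$.

Put $c=\min\{1,(1-\delta)/(2\kappa L)\}$. For large $n$, let $P_0$ be the prior that Theorem 1(a) gives for $(\mu,cK)$. With
$$q=\frac{1-c}{1/(2\kappa')-c}\le2\kappa,$$
the mixture $(1-q)P_0+qP_1$ belongs to $\Pi(\mu,K)$. Its MMSE is at least $(1-q)\,\mathrm{mmse}(P_0)$, since revealing the mixture component can only help. Also, (1) gives $\mathrm{lmmse}(\mu,cK)\ge c\,\mathrm{lmmse}(\mu,K)$. Therefore
$$\rho_n^{\rm st}(\kappa)\le\frac{1+\kappa+4\kappa^2}{1-2\kappa}\max\Big\{1,\frac{2\kappa L}{1-\delta}\Big\}.\tag{3}$$
Letting $n\to\infty$ and then $\delta\to0$ proves the upper bound.

### B. Lower Bound

Put $m=\lceil L^{3/2}\rceil$ and $b=L^{-6/5}$. Given integers $f_1,\dots,f_m$ and $z\in\mathbb C^m$, define
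$$F_z(t)=\mathrm{Re}\sum_{l=1}^mz_l\,\omega(f_lt/n),\qquad\mathcal E(z)=\sum_{l:\,|z_l|\le b}|z_l|^2 .$$
The main step is the following lemma, proved in Appendix A.

**Lemma 3.** *For large $n$ there are distinct integers $f_1,\dots,f_m\in(0,n/2)$ with the following property. If $F_z(t)\le1$ for all integers $t$, then*
$$\max_l|z_l|\le2,\qquad\mathcal E(z)\le\frac{1+2\delta}L .$$

With these frequencies, take $\Lambda=L^{49/20}$, $\bar\mu=\Lambda/n$, and
$$K_{st}=\bar\mu^2\frac\kappa m\sum_{l=1}^m\cos\frac{2\pi f_l(s-t)}n .$$
The pair $(\bar\mu\mathbf 1,K)$ is stationary and has contrast $\kappa$. It is feasible, by a random sinusoid as above with relative amplitude $\sqrt{2\kappa}\le1$. The matrix $K$ has $2m$ nonzero eigenvalues, each equal to $n\bar\mu^2\kappa/(2m)$. Since $\Lambda\kappa/m\to0$, formula (1) gives
$$\mathrm{lmmse}=\frac{n\bar\mu^2\kappa}{1+\Lambda\kappa/(2m)}=(1-o(1))\,n\bar\mu^2\kappa.\tag{4}$$

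Under any prior with these moments, $X_t=\bar\mu(1+F_Z(t))$ for a random $Z\in\mathbb C^m$. By orthogonality,
$$\sum_tX_t=\Lambda,\qquad\sum_tF_z(t)^2=\frac n2\|z\|^2,\qquad\mathbb E\|Z\|^2=2\kappa .$$
Since $X\ge0$, Lemma 3 applies to $-Z$.

The statistics
$$\tilde Z_l=\frac2\Lambda\sum_tY_t\,\omega(-f_lt/n)$$
have conditional means $Z_l$. For real $c_t$ with $|c_t|\le1$ and for $|u|\le1$,
$$\mathbb E\Big[\exp\Big(u\sum_tc_t(Y_t-X_t)\Big)\,\Big|\,X\Big]\le e^{\Lambda u^2}.$$
Put $\varepsilon=L^{-121/100}$, and apply the Chernoff bound with $u=\pm\varepsilon/8$ to the real and imaginary parts. It shows that $\max_l|\tilde Z_l-Z_l|\le\varepsilon$, except with conditional probability at most
$$q_n=4m\,e^{-\Lambda\varepsilon^2/64}=4m\exp(-L^{3/100}/64).$$
This is smaller than every fixed power of $1/L$ for large $n$. Note also that $\varepsilon/b\to0$.

Define $\hat Z_l=\tilde Z_l$ if $b/2<|\tilde Z_l|\le3$, and $\hat Z_l=0$ otherwise. Outside the exceptional event, there are two cases:

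- If $\hat Z_l=0$, then $|Z_l|\le b$.
- If $\hat Z_l\ne0$, then $|Z_l|\ge b/4$, so $|\hat Z_l-Z_l|\le(4\varepsilon/b)|Z_l|$.

On the exceptional event, $\|\hat Z-Z\|^2\le25m$. Therefore
$$\mathbb E\|\hat Z-Z\|^2\le\frac{1+2\delta}L+32\kappa\Big(\frac\varepsilon b\Big)^2+25mq_n=\frac{1+2\delta+o(1)}L,$$
uniformly over the priors in the class.

The estimator $\hat X_t=\bar\mu(1+F_{\hat Z}(t))$ thus has error at most $n\bar\mu^2(1+2\delta+o(1))/(2L)$. Together with (4), this gives
$$\liminf_{n\to\infty}\rho_n^{\rm st}(\kappa_n)\ge\frac\beta{1+2\delta}.$$
Let $\delta\to0$ and recall that $R\ge1$. ∎

## VII. Concluding Remarks

### A. On Singular Covariance Matrices

The characterization in [1] assumes a nonsingular covariance matrix, whereas our three examples are singular. The following result, proved in Appendix B, shows that this does not affect the bounds.

**Proposition 1.** *The conclusions about $\rho_n$ and $\rho_n^{\rm st}$ in Theorems 1–3 remain true if the suprema are restricted to nonsingular $K$.*

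The uniqueness assertion in Theorem 2 is claimed only for the singular matrix $K_0$.

### B. Comparison with Gaussian Noise

For unconstrained inputs in Gaussian noise, the analogue of $R$ always equals one. The proofs separate two reasons why this fails for Poisson counts. The factor $1+\kappa$ enters through (2), because the noise variance depends on the signal. The threshold comes from the non-negativity of the intensity.

Each lower-bound construction in Sections IV–VI supplies one estimator for the whole moment class. Theorems 1–3 therefore also hold when the denominator of $R$ is replaced by the minimax risk over $\Pi(\mu,K)$.

### C. What Remains Open

We do not determine $\rho_n(\kappa)$ in the window $2\kappa\log n\to1$, or the exact coefficient of $\kappa^2$ below it. For stationary moments with small fixed contrast, (3) gives an $O(\log n)$ bound, but we do not prove a matching lower bound. Theorem 3 is asymptotic, and its example uses an expected total count that is only polylogarithmic in $n$.

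## Appendix A: Proof of Lemma 3

We first show that random phases produce a large value of the polynomial, in the spirit of Salem and Zygmund [9]. We then use a small number of shifts to pass from most coefficient vectors to all of them. This second idea comes from the theory of covering codes, where it is due to Cohen and Blinovskii; see [10]. Here the shifts are encoded in the digits of the frequencies.

We use two standard results [11].

- *Sudakov–Fernique inequality.* If centered Gaussian vectors satisfy $\mathbb E(G_s-G_t)^2\ge\mathbb E(G'_s-G'_t)^2$ for all $s,t$, then $\mathbb E\max_tG_t\ge\mathbb E\max_tG'_t$.
- *Bounded differences inequality.* Suppose that $H$ is a function of independent variables, and that changing the $l$th variable changes $H$ by at most $c_l$. Then $\mathbb P[H\le\mathbb EH-x]\le\exp(-2x^2/\sum_lc_l^2)$ for $x>0$.

Put
$$Q=\lceil L^2\rceil,\qquad s=\lceil L^{2/3}\rceil,\qquad n_0=\lfloor n/Q^{s+1}\rfloor=n^{1-o(1)} .$$
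All estimates below hold for large $n$, uniformly in $z$.

**Step 1: Preliminary frequencies.** Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $[0,1/2]$. With probability tending to one, the following both hold:

- The points $0,\theta_1,\dots,\theta_m,1/2$ are separated by at least $m^{-3}$.
- For all $t\in[1:2n_0]$,
$$\Big|\frac1m\sum_l\cos2\pi\theta_lt\Big|\le2L^{-1/4}.\tag{5}$$

Indeed, the first fails with probability $O(1/m)$. By Hoeffding's inequality, the second fails with probability at most $4/n$. Fix frequencies with both properties.

Let $w_l\in[0,b^2L]$ be any weights with sum one, and put $\eta=L^{-1/20}$. Suppose that $k\ge1$ distinct lags $t\in[1:n_0]$ satisfy $\sum_lw_l\cos2\pi\theta_lt>\eta$. By (5), the corresponding vectors $(\cos2\pi\theta_lt)_l$ have pairwise inner products at most $2mL^{-1/4}$. Their squared norms are at most $m$, and $\|w\|^2\le b^2L$. Summing the vectors and applying the Cauchy–Schwarz inequality gives
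$$\eta^2\le mb^2L\,\big(k^{-1}+2L^{-1/4}\big)\le2L^{1/10}\big(k^{-1}+2L^{-1/4}\big).$$
This forces $k<L^{1/4}$. By greedy selection, every $T'\subset[1:n_0]$ then contains a subset $T''$ of size at least $|T'|/(2L^{1/4}+1)$ such that
$$\sum_lw_l\cos2\pi\theta_l(t-t')\le\eta\qquad\text{for distinct }t,t'\in T''.\tag{6}$$

**Step 2: Random phases.** Suppose that $\max_l|z_l|\le2$ and $\mathcal E(z)>(1+\delta)/L$. Let $\Phi_1,\dots,\Phi_m$ be independent and uniform on $[0,1)$, and put
$$G(t)=\mathrm{Re}\sum_lz_l\,\omega(\Phi_l+\theta_lt).$$
We claim that
$$\mathbb P\Big[\max_{t\in[1:n_0]}G(t)\le1+\delta/8\Big]\le e^{-\delta^2L/216}.\tag{7}$$

Choose a set $\mathcal I$ of indices with $|z_l|\le b$ such that
$$\frac{1+\delta}L\le v:=\sum_{l\in\mathcal I}|z_l|^2\le\frac3L .$$
This is possible because $b^2\le1/L$. Write $G=G_1+G_2$, where $G_1$ contains the terms in $\mathcal I$. Condition on the phases outside $\mathcal I$.

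We have $|G_2|\le2m$. Summing geometric series shows that the average of $G_2$ over $[1:n_0]$ has absolute value at most $m^4/n_0$. Hence
$$T'=\{t\in[1:n_0]:G_2(t)\ge-1/L\}$$
has at least $n_0/(3mL)$ elements. Apply Step 1 with $w_l=|z_l|^2/v$ on $\mathcal I$ and $w_l=0$ elsewhere. It gives a set $T''\subset T'$ of size $n^{1-o(1)}$ satisfying (6).

Let $\tilde G_1$ be obtained from $G_1$ by replacing the variables $\omega(\Phi_l)$ with independent circular complex Gaussians of unit second moment. This process has variance $v/2$, and its correlations on $T''$ are at most $\eta$. The expected maximum of $N$ independent standard Gaussians is $(1-o(1))\sqrt{2\log N}$. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\max_{T''}\tilde G_1\ge(1-o(1))\sqrt{v(1-\eta)\log|T''|}\ge\sqrt{1+\delta}-o(1).$$

We transfer this bound to $G_1$ by Lindeberg's method, applied to a smoothed maximum as in [12]. Put $\alpha=L^{21/20}$ and
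$$\Psi(y)=\alpha^{-1}\log\sum_{t\in T''}e^{\alpha y_t}.$$
Then $0\le\Psi(y)-\max_{T''}y_t\le L/\alpha$. The third derivative of $\Psi$ in a direction $h$ is $\alpha^2$ times a third central moment of the entries of $h$. Its absolute value is thus at most $8\alpha^2\|h\|_\infty^3$.

The real and imaginary parts of $\omega(\Phi_l)$ have the same joint first and second moments as their Gaussian replacements. Replacing one variable at a time and using Taylor's theorem, we obtain
$$\Big|\mathbb E\max_{T''}G_1-\mathbb E\max_{T''}\tilde G_1\Big|\le\frac L\alpha+O\Big(\alpha^2\sum_{l\in\mathcal I}|z_l|^3\Big)=L^{-1/20}+O(L^{-1/10}).$$
Since $\sqrt{1+\delta}\ge1+0.4\,\delta$, it follows that $\mathbb E\max_{T''}G_1\ge1+\delta/3$.

Changing $\Phi_l$ changes this maximum by at most $2|z_l|$. The bounded differences inequality gives
$$\mathbb P\Big[\max_{T''}G_1\le1+\delta/6\Big]\le\exp\Big(-\frac{\delta^2}{72v}\Big)\le e^{-\delta^2L/216}.$$
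Since $G_2\ge-1/L$ on $T''$, this proves (7).

**Step 3: All coefficient vectors.** Let $\mathcal Z$ be the set of vectors $z$ that satisfy the assumptions of Step 2 and whose real and imaginary parts are multiples of $L^{-3}$. Then
$$\log|\mathcal Z|=O(L^{3/2}\log L).$$
Draw $s$ independent phase vectors $\Phi^{(1)},\dots,\Phi^{(s)}$. Since $sL\ge L^{5/3}$, we have $|\mathcal Z|\,e^{-s\delta^2L/216}<1$. By (7), the phases can be fixed so that each $z\in\mathcal Z$ satisfies
$$\mathrm{Re}\sum_lz_l\,\omega(\Phi_l^{(j)}+\theta_lt)>1+\delta/8\tag{8}$$
for some $j\in[1:s]$ and some $t\in[1:n_0]$.

**Step 4: Encoding the phases in the frequencies.** Put $g_j=n_0Q^j$. For each $l$, we construct nested closed intervals $I_0\supset\dots\supset I_s$, where $I_j$ has length $1/g_{j+1}$.

Let $I_0$ contain $\theta_l$. Since $I_{j-1}$ has length $1/g_j$, it contains a point $x$ with $g_jx\equiv\Phi_l^{(j)}\pmod1$. Choose $I_j\subset I_{j-1}$ to contain this point. The last interval has length at least $1/n$, so it contains a point $f_l/n$ with $f_l$ an integer.

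We have $|f_l/n-\theta_l|\le1/(n_0Q)=o(m^{-3})$. The integers $f_l$ are therefore distinct and lie in $(0,n/2)$. Moreover, for all $j\in[1:s]$ and $t\in[1:n_0]$,
$$\mathrm{dist}\Big(\frac{f_l(t+g_j)}n-\theta_lt-\Phi_l^{(j)},\ \mathbb Z\Big)\le\frac2Q.\tag{9}$$

Now suppose that $F_z\le1$ on the integers. The function $1-F_z$ is non-negative, has average one, and has Fourier coefficient $-z_l/2$ at $f_l$. Hence $|z_l|\le2$.

Assume for a contradiction that $\mathcal E(z)>(1+2\delta)/L$. Round the real and imaginary parts of $z$ toward zero to multiples of $L^{-3}$, and call the result $z'$. Then $|z_l'|\le|z_l|$ and $|z_l'-z_l|\le2L^{-3}$, so
$$\mathcal E(z')\ge\mathcal E(z)-4mbL^{-3}>(1+\delta)/L .$$
Thus $z'\in\mathcal Z$. By (8) and (9), for some $j$ and $t$,
$$F_z(t+g_j)>1+\frac\delta8-\frac{8\pi m}Q-2mL^{-3}>1 .$$
This contradiction proves the lemma. ∎

## Appendix B: Proof of Proposition 1

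The upper bounds are unaffected by the restriction. Each pair $(\mu,K)$ used for a lower bound satisfies $\mathbf 1^TK\mathbf 1=0$; in Theorem 2, this is because the rows of $V$ sum to zero. Fix such a pair, with contrast at most $\kappa$.

Let $X$ have a law in $\Pi(\mu,K)$. Let $X'$ be independent of $X$, with independent gamma coordinates of means $\mu_i$ and variances $\kappa\mu_i^2$. For $\eta\in(0,1)$, the vector $(1-\eta)X+\eta X'$ has mean $\mu$ and covariance
$$K_\eta=(1-\eta)^2K+\eta^2\kappa\,\mathrm{diag}(\mu)^2 .$$
This matrix is nonsingular. The pair $(\mu,K_\eta)$ is feasible, has contrast at most $\kappa$, and is stationary if $(\mu,K)$ is. It suffices to prove that
$$\liminf_{\eta\to0}R(\mu,K_\eta)\ge R(\mu,K).$$

The linear error is continuous in $K$. For the denominator, take any $\eta_k\to0$ and $P_k\in\Pi(\mu,K_{\eta_k})$. Every subsequence has a further subsequence that converges weakly, say to $P$. Under $P_k$, the sum $\mathbf 1^TX$ converges in mean square to $\mathbf 1^T\mu$. Since $\|X\|\le\mathbf 1^TX$, the variables $\|X\|^2$ are uniformly integrable. Hence $P\in\Pi(\mu,K)$.

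The prior $P$ is supported on a simplex, so it has a bounded conditional mean estimator $h$. The risk $\mathbb E[\|x-h(Y)\|^2\mid X=x]$ is continuous in $x$ and is $O(1+\|x\|^2)$. Using $h$ under $P_k$ gives $\limsup_k\mathrm{mmse}(P_k)\le\mathrm{mmse}(P)$ along the subsequence. This proves the claim. ∎
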